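# Trace Width and Speed-Up in Parameterized Dynamic Logic — What Cyclic Proofs for While Programs Achieve without a Termination Prover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Zhang's parameterized dynamic logic $DL_p$, a cycle may rest on a diamond formula only if a separate prover shows that the program under the diamond terminates. We determine how far this premise can be dropped or weakened, for deterministic While programs with all true arithmetic available. Call a proof *pure* if it does not use the premise, and let its *width* be the number of formulas per sequent that its traces need.

A valid sequent "if $\beta$ halts in $G'$, then $\alpha$ halts in $G$" has a pure proof of width $k\ge1$ exactly when the running time of $\alpha$ is bounded by a $k$-recursive function of that of $\beta$. Without cuts on modal formulas, the exact bound is $O(n^k)$. The first characterization extends to all sequents. It also has a version for the full system, provided the prover certifies a countdown loop and only $k$-recursive running times. Hence the width hierarchy is strict even with cut, cut cannot be eliminated from pure proofs, and no prover limited to multiply recursive running times makes the system complete.

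## 1 Introduction

### 1.1 Background and Motivations

The logic $DL_p$ [1] verifies programs by executing them symbolically inside a cyclic proof. Every infinite path of the proof must carry a trace that progresses infinitely often. Executing a box formula always counts as progress. Executing a diamond formula counts only if an external prover shows that the remaining program terminates.

That premise delegates much of what a diamond asserts, so one would like to remove it. There is some room to do so. A sequent can contain several programs with different configurations, and the execution of one can justify a cycle that executes another.

Zhang proves a soundness theorem and leaves conditions for completeness and cut-freeness open. For his While domain, we find exactly what the cycles prove on their own, and how this depends on cuts and on the number of traces.

### 1.2 Illustration of Main Idea

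Consider the sequent
$$\cdot\Rightarrow \pi:[\beta]\mathit{false},\ \ \sigma:\langle\alpha\rangle\mathit{true},$$
which says that $\alpha$ halts if $\beta$ does. In a counterexample $\beta$ halts, say after $n$ steps, so the box acts as a counter holding $n$.

Executing both programs together accounts for $O(n)$ steps of $\alpha$. With $k$ copies of the box we obtain a counter with $k$ digits, which accounts for $O(n^k)$ steps. A cut does much more: once some program has been shown to halt, its run becomes a new counter. In this way $k$ traces support $k$-fold nested recursion.

To show that nothing else is possible, we pretend that every run longer than $t$ diverges. A valid sequent may then look false. From a proof, we extract a bound on how far $t$ must be raised before another run of the sequent halts.

### 1.3 Main Contributions

For While programs over the integers and each $k\ge1$:

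- We characterize all sequents that have pure proofs of width $k$ (Theorem 1).
- We characterize the refinement sequents that have such proofs without modal cuts (Theorem 2).
- We characterize provability at width $k$ in the full system, for provers that certify a countdown and only $k$-recursive running times (Theorem 3).

Sections 2 and 3 give the definitions and theorems, and Section 4 gives examples. Sections 5 and 6 prove the two directions. Sections 7 and 8 discuss related work and the limits of the results.

## 2 Dynamic Logic $DL_p$ over While Programs

### 2.1 Programs, Configurations and Formulas

We keep program variables apart from logical variables, which we call *parameters*. *Expressions* are integer polynomials. *Assertions* $G,I,J$ are first-order formulas over $(\mathbb Z,+,\times,\le)$. Programs are the terminated program $\downarrow$ and
$$\alpha::=x:=e\mid\alpha;\alpha\mid\mathit{if}\ G\ \mathit{then}\ \alpha\ \mathit{else}\ \alpha\ \mathit{end}\mid\mathit{while}\ G\ \mathit{do}\ \alpha\ \mathit{end}.$$
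They mention only program variables. As in [1], a guard may be any assertion.

A *configuration* $\sigma$ maps finitely many program variables to expressions in the parameters. A *state* is a pair $s=(\alpha,\sigma)$. An *evaluation* $\rho$ assigns integers to the parameters, almost all zero, and $\|\rho\|$ is the largest absolute value assigned.

We use the small-step semantics of [1], where a step evaluates guards and then performs one assignment or one loop exit. It is deterministic, and only $\downarrow$ has no successor. Each program has finitely many *residuals*, the programs it can evolve into. Write $\ell_\rho(s)\in\mathbb N\cup\{\infty\}$ for the length of the run of $s$, and $\mathrm{out}_\rho(s)$ for its final configuration.

Formulas are given by
$$\psi::=G\mid\neg\psi\mid\psi\wedge\psi\mid[\alpha]\psi,\qquad \phi::=G\mid\sigma:\psi\mid\neg\phi\mid\phi\wedge\phi.$$
Labels supply values for all program variables that occur, and $\langle\alpha\rangle\psi$ means $\neg[\alpha]\neg\psi$. We call $\sigma:[\alpha]\psi$ a *box* and $\sigma:\neg[\alpha]\psi$ a *diamond*, both with state $s=(\alpha,\sigma)$. Divergence and halting are written
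$$D(s)=\sigma:[\alpha]\neg\mathit{true},\qquad H(s)=\sigma:\langle\alpha\rangle\mathit{true}.$$
The *countdown* $\mathsf{cd}(e)$ is the state $(\mathit{while}\ x>0\ \mathit{do}\ x:=x-1\ \mathit{end},\{x\mapsto e\})$. Its run has length $e+1$ when $e\ge0$.

### 2.2 Time-Bounded Semantics

For $t\in\mathbb N$, define *$t$-truth* like truth, with one change. The box $\sigma:[\alpha]\psi$ with state $s$ is $t$-true under $\rho$ if $\ell_\rho(s)>t$ or $\mathrm{out}_\rho(s):\psi$ is $t$-true.

The set $T_\rho(\phi)$ of *halting times* is empty for assertions and is formed by unions at Boolean connectives. For a box as above it is empty if $\ell_\rho(s)=\infty$, and otherwise it is
$$\{\ell_\rho(s)\}\cup T_\rho(\mathrm{out}_\rho(s):\psi).$$
For a sequent we take the union over its formulas. Three facts follow by induction:

- $|T_\rho(\phi)|$ is at most the number of modalities in $\phi$.
- If $(t,t']$ contains no halting time, then $t$-truth and $t'$-truth agree.
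- If no halting time exceeds $t$, then $t$-truth is truth.

Let $\mathrm{next}_\rho(\nu,t)$ be the least halting time of the sequent $\nu$ above $t$, or $\infty$ if there is none.

**Definition 1 (Rates).** Let $f:\mathbb N\to\mathbb N$ be nondecreasing with $f(t)\ge t$. It is a *rate* for $\nu$ if $\mathrm{next}_\rho(\nu,t)\le f(t)$ whenever $\nu$ is $t$-false under $\rho$. It is a *weak rate* if this is required only for $t\ge\|\rho\|$.

A *refinement sequent* has the form $I,\ \pi:\langle\beta\rangle G'\Rightarrow\sigma:\langle\alpha\rangle G$. For these sequents, a rate is a bound on the speed-up of $\beta$ over $\alpha$.

**Proposition 1.**

1. A sequent with a weak rate is valid.
2. A refinement sequent has rate $f$ iff it is valid and $\ell_\rho(\alpha,\sigma)\le f(\ell_\rho(\beta,\pi))$ whenever $\rho$ satisfies its antecedent.
3. $I\Rightarrow\sigma:\langle\alpha\rangle G$ has weak rate $f$ iff it is valid and $\ell_\rho(\alpha,\sigma)\le f(\|\rho\|)$ whenever $\rho\models I$.

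*Proof.* For (1), take $t$ above $\|\rho\|$ and all halting times.

For (2), suppose $f$ is a rate and the antecedent holds. Put $t=\ell_\rho(\beta,\pi)$. Either $\ell_\rho(\alpha,\sigma)\le t$, or the sequent is $t$-false and its next halting time is $\ell_\rho(\alpha,\sigma)$. Conversely, if a valid refinement sequent is $t$-false, then its antecedent holds and $\ell_\rho(\beta,\pi)\le t<\ell_\rho(\alpha,\sigma)$, so the time bound gives the rate.

Part (3) is the same argument with $t=\|\rho\|$. ∎

### 2.3 Fast-Growing Functions

An ordinal $\gamma<\omega^k$ is a list of $k$ natural coefficients, most significant first, ordered lexicographically. For $\gamma>0$, obtain $\mathrm{pr}_n\gamma$ by lowering the last nonzero coefficient by one and setting all later coefficients to $n$. With superscripts denoting iteration, put
$$F_0(n)=n+1,\qquad F_\gamma(n)=F_{\mathrm{pr}_n\gamma}^{\,n+1}(n),$$
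$$\mathcal B_k=\{\,n\mapsto F_\gamma(n+c)\mid\gamma<\omega^k,\ c\in\mathbb N\,\}.$$

A function is bounded by a member of $\mathcal B_k$ iff it is bounded by a $k$-recursive function in Péter's sense [9, 10]. Level $1$ is primitive recursion. The union of all levels gives the multiply recursive functions.

**Lemma 1.** Each $F_\gamma$ is nondecreasing, and $F_\gamma(n)>n$. If $\delta<\gamma$ and all coefficients of $\delta$ are at most $n$, then $F_\delta^{n+1}(n)\le F_\gamma(n)$. If also $n>c$, then $F_\delta(n+c)<F_\gamma(n)$.

Appendix A proves these standard facts.

## 3 The Cyclic Proof System and Its Strength

### 3.1 Proof Rules

The system of [1] depends on a sound prover $\mathcal P$ for transitions and for termination judgements $s\!\Downarrow$. Its two *step rules* are
$$\frac{\Gamma\Rightarrow\sigma':[\alpha']\psi,\Delta}{\Gamma\Rightarrow\sigma:[\alpha]\psi,\Delta}\qquad\qquad\frac{\Gamma\Rightarrow\sigma':\neg[\alpha']\psi,\Delta}{\Gamma\Rightarrow\sigma:\neg[\alpha]\psi,\Delta}.$$
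Both require that $\mathcal P$ derive $\Gamma\Rightarrow(\alpha,\sigma)\longrightarrow(\alpha',\sigma'),\Delta$. The transition rules for While programs derive such a step whenever the context decides the relevant guards.

The remaining rules are these:

- (Ter) accepts every valid sequent of assertions.
- (Sub) infers $\Gamma\theta\Rightarrow\Delta\theta$ from $\Gamma\Rightarrow\Delta$, where $\theta$ substitutes expressions for finitely many parameters.
- Read upwards and on either side, (Int) applies a label to an assertion, $([\downarrow])$ removes $[\downarrow]$, and $(\sigma\neg)$ and $(\sigma\wedge)$ push labels inwards.
- There are the classical rules for identity, weakening, contraction, $\neg$, $\wedge$ and context-sharing cut. A cut is *dynamic* if its formula contains a modality.

We fix three points of reading. First, the premises of the box rule must cover the actual successor, as the soundness argument in [1] requires. For While programs this leaves one premise. Second, $\neg[\alpha]\psi$ is read as $\langle\alpha\rangle\neg\psi$, as is needed to derive the left box rule in [1]. Third, $\mathcal P$ uses only the assertions in $\Gamma$ and $\Delta$, and does not itself reason about modalities.

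### 3.2 Cyclic Preproofs and Width

A *preproof* is a finite derivation whose open leaves are identified with identical ancestors. A *trace* along a path is a sequence of right-hand boxes or diamonds. Consecutive members are one of the following:

- the principal formula of a step and its successor;
- $\tau\theta$ and $\tau$, at (Sub);
- identical formulas, at a rule other than (Sub).

The traces of [1] may also pass through rules that decompose their formula. This can happen only finitely often, so their tails are traces in our sense.

A trace *progresses* when it is principal in a box step. It also progresses when it is principal in a diamond step for which $\mathcal P$ derives $\Gamma\Rightarrow(\alpha',\sigma')\!\Downarrow,\Delta$. A preproof is a *proof* if every infinite path has a tail with an infinitely progressing trace.

**Definition 2 (Purity and Width).** A *pure* proof is one in which only box steps are counted as progress. A proof has *width $k$* if one can mark at most $k$ right-hand boxes or diamonds in each node so that the required traces can be chosen among the marked formulas.

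Width restricts neither the size of sequents nor the cut formulas.

### 3.3 Main Theorems

Let $k\ge1$.

**Theorem 1 (Pure Proofs).** A sequent has a pure proof of width $k$ iff it has a rate in $\mathcal B_k$.

**Theorem 2 (Pure Proofs without Dynamic Cuts).** A refinement sequent has a pure proof of width $k$ without dynamic cuts iff it has rate $C(t+1)^k$ for some integer $C\ge1$.

Call $\mathcal P$ *$\mathcal B_k$-bounded* if, for every derivable judgement $\Gamma\Rightarrow s\!\Downarrow,\Delta$ with $\Gamma,\Delta$ assertions, some $f\in\mathcal B_k$ satisfies $\ell_\rho(s)\le f(\|\rho\|)$ whenever $\rho$ falsifies $\Gamma\Rightarrow\Delta$. This is compatible with [1], which requires $\mathcal P$ to be complete only for closed statements.

**Theorem 3 (The Full System).** Suppose $\mathcal P$ is $\mathcal B_k$-bounded and derives $u>0\Rightarrow\mathsf{cd}(u-1)\!\Downarrow$. Then a sequent has a proof of width $k$ iff it has a weak rate in $\mathcal B_k$. The "only if" direction needs only that the judgements used in the proof are $\mathcal B_k$-bounded.

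For example, suppose $\mathcal P$ certifies the countdown and only primitive recursive running times. Then a valid total correctness statement is provable exactly when its running time has a multiply recursive bound.

## 4 Case Studies

Let $s$ be a state with the single parameter $u$ that halts for all $u\ge0$. Consider the valid refinement sequent
$$\nu_s=\big(u\ge0,\ H(\mathsf{cd}(u))\Rightarrow H(s)\big).$$
The proof of Proposition 1, with $t=u+1$, shows that $f$ is a rate for $\nu_s$ iff it is a weak rate, iff $\ell(s)\le f(u+1)$ for all $u\ge0$.

### 4.1 The Effect of Cut

Let $s$ consist of $k$ nested loops, each counting to $u$. Without dynamic cuts, the least width of a pure proof of $\nu_s$ is exactly $k$. With them, width $1$ suffices.

Now let $s$ compute $2^u$ by doubling and then count the result down. Again $\nu_s$ has a pure proof of width $1$. It has no pure proof of any width without dynamic cuts.

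### 4.2 The Effect of Width

**Corollary 1.** There are valid refinement sequents with quantifier-free guards as follows.

1. For each $k\ge1$, one that has a pure proof of width $k+1$, but no proof of width $k$ over any $\mathcal B_k$-bounded prover.
2. One that has no proof over any prover whose judgements all have multiply recursive time bounds.

*Proof.* For (1), let $s$ compute $y=F_{\omega^k}(u)$ from the defining recursion, with a stack coded in an integer, and then count $y$ down. Its running time is at least $y$, so by Lemma 1 it has no bound in $\mathcal B_k$.

The call tree has $y-u$ leaves. Along a branch the ordinals decrease and have coefficients at most $y$, so the depth is at most $(y+1)^k+1$. The running time therefore has a primitive recursive bound in $y$. For suitable $m,c,c'\in\mathbb N$ it is at most
$$F_m(y+c)\le F_{\omega^k}^{\,c+2}(u+c')\le F_{\omega^k+1}(u+c').$$
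Now apply Theorems 1 and 3.

For (2), use $y=F_{\omega^u}(u)$, which by Lemma 1 has no bound in any $\mathcal B_k$. A proof has finite width and uses finitely many judgements, so Theorem 3 would apply to it for some $k$. ∎

## 5 Extracting Rates from Cyclic Proofs

This section proves the "only if" directions. Fix a proof of width $k$ with $Q$ nodes, and order the marks in each node.

### 5.1 Positions and Moves

A *position* is a triple $p=(\mu,\rho,t)$ such that the sequent at node $\mu$ is $t$-false under $\rho$. Thus $\mu$ is not an axiom. Write $\mathrm{next}(p)=\mathrm{next}_\rho(\mu,t)$.

The *value* at $p$ of a box or diamond with state $s$ is $\ell_\rho(s)$ if this is at most $t$, and $\infty$ otherwise. Let $v(p)\in(\mathbb N\cup\{\infty\})^k$ list the values of the marked formulas, padded with $\infty$.

A *move* $p\to p'$ leads to a position $p'=(\mu',\rho',t')$ such that:

- $\mu'$ is a premise of $\mu$, and $t'\ge t$;
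- $\rho'=\rho$, except that $\rho'=\rho\circ\theta$ at (Sub);
- if $\mu$ is a progressing diamond step, its principal formula has finite value at $p$.

**Lemma 2.** Suppose $q$ is reached from $p$ by one or more moves and has the same node. Then $v(p)\le v(q)$ fails in the componentwise order.

*Proof.* A position falsifies the assertions of its sequent, so the side judgements of its rule are true. Hence values do not increase along traces during moves.

At a progressing step the value is finite and drops by one. For diamonds, finiteness is part of the definition of a move. For boxes, it holds because a $t$-false box halts within $t$ steps.

Suppose $v(p)\le v(q)$, and repeat the cycle of nodes from $p$ to $q$ forever. A tail of this path has a marked, infinitely progressing trace. Let $i_0,i_1,\dots$ be the marks it occupies at the starts of successive rounds. Applying the observations above to each round gives
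$$v(p)_{i_{r+1}}\le v(q)_{i_{r+1}}\le v(p)_{i_r}.$$
The second inequality is strict infinitely often. This is impossible in $\mathbb N\cup\{\infty\}$. ∎

**Lemma 3.** Let $p=(\mu,\rho,t)$ be a position whose rule is not a dynamic cut. Then one of the following holds:

- (a) $\mathrm{next}(p)=t+1$.
- (b) The rule is a progressing diamond step to a state $s'$, and $\mathrm{next}(p)\le1+\ell_\rho(s')$.
- (c) There is a move $p\to p'$ with $t'=t$ and $\mathrm{next}(p)\le\mathrm{next}(p')+1$.

*Proof.* For a rule other than a step, some premise is $t$-false under the appropriate evaluation, and its halting times are among those of the conclusion. This gives (c).

For a step, let $\ell$ be the length of the principal run. If $\ell=t+1$, we have (a). If the step is a progressing diamond step and $\ell>t$, then $\ell=1+\ell_\rho(s')$ is finite and we have (b).

In the remaining case, $\ell\le t$ iff $\ell-1\le t$, so the premise is $t$-false and gives a move. The only change in halting times is that the principal run contributes $\ell-1$ in place of $\ell$. This gives (c). ∎

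*Proof of Theorem 2, "only if".* Case (b) does not occur in a pure proof. Starting from a position at the root, follow moves of type (c) until (a) holds. By Lemma 2, no pair of a node and a vector repeats, so at most $Q(t+2)^k$ positions are visited. Hence $\mathrm{next}(p)\le t+Q(t+2)^k$. ∎

### 5.2 A Well-Founded Measure

At dynamic cuts $t$ will grow, so counting positions no longer suffices.

Let $M$ bound the number of modalities in cut formulas, and put $K=M+3$. The *size* $|p|$ of a position is $t$ for Theorem 1, and $\max(t,\|\rho\|)$ for Theorem 3.

Choose $\delta<\omega^k$ and a number $n_0$, at least as large as every coefficient of $\delta$, such that for all $n\ge n_0$:

- (A) $F_\delta(n)\ge K^{(k+2)n+2}$.
- (B) If $|p|\le n$, then $\mathrm{next}(p)\le F_\delta(n)$ in cases (a) and (b) of Lemma 3, and $|p'|\le F_\delta(n)$ in case (c).

Lemma 1 permits this choice. The proof has finitely many substitutions, each of polynomial growth, and finitely many termination judgements, each bounded in $\mathcal B_k$. Moreover, $F_3$ eventually exceeds every polynomial and every single exponential.

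A *cell of dimension $d$* is a set of pairs $(\mu,v)$ obtained by fixing $\mu$, fixing $k-d$ coordinates of $v$ in $\mathbb N\cup\{\infty\}$, and letting the other $d$ range over $\mathbb N$. A finite list $L$ of cells *covers* $p$ if its union contains the node–vector pair of every position reachable from $p$, including $p$ itself.

Let $a_d$ be the number of cells of dimension $d$ in $L$. Obtain $\gamma(L)<\omega^k$ from $\delta$ by adding $a_d$ to the coefficient of $\omega^{d-1}$, for $1\le d\le k$. Put
$$B_L=F_{\gamma(L)}^{\,K^{a_0+1}}.$$
For $n\ge n_0$, Lemma 1 gives $B_L(n)\ge F_{\gamma(L)}(n)\ge F_\delta(n)$.

**Lemma 4.** If $L$ covers $p$ and $n\ge\max(n_0,|p|,|L|)$, then $\mathrm{next}(p)\le B_L(n)$.

*Proof.* We use lexicographic induction on $(\gamma(L),a_0)$. Let $p=(\mu,\rho,t)$.

*Shrinking the cover.* Choose a cell of $L$ containing $(\mu,v(p))$, and let $d$ be its dimension. Replace it by all its subcells obtained by fixing one free coordinate $i$ to a value below $v(p)_i$. There are at most $kn$ of these, each of dimension $d-1$, and there are none if $d=0$.

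Call the new list $L'$. It has smaller measure, and $|L'|\le(k+1)n$. By Lemma 2 it covers every $p'$ with $p\to p'$. Write $B=B_{L'}$. Since $B(n)\ge|L'|$ by (A), the induction hypothesis gives
$$\mathrm{next}(p')\le B(m)\quad\text{whenever }p\to p'\text{ and }m\ge\max(B(n),|p'|).\tag{1}$$

*Bounding the next halting time.* We claim that $\mathrm{next}(p)\le B^K(n)$. In cases (a) and (b) of Lemma 3, this follows from (B). In case (c), (B) and (1) give $\mathrm{next}(p)\le B^2(n)+1\le B^3(n)$.

Suppose instead that the rule is a dynamic cut on $\phi$. Put $t_0=t$. Assume that $t\le t_i<\mathrm{next}(p)$ and $t_i\le B^{i+1}(n)$. The conclusion is still $t_i$-false, so one premise is $t_i$-false. This gives a move $p\to p_i$ with time bound $t_i$.

Put $t_{i+1}=\mathrm{next}(p_i)$. By (1), $t_{i+1}\le B^{i+2}(n)$. The halting times of the premise are those of the conclusion together with $T_\rho(\phi)$. Hence $t_i<t_{i+1}\le\mathrm{next}(p)$, and the second inequality can be strict only if $t_{i+1}\in T_\rho(\phi)$.

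That happens at most $M$ times. So $\mathrm{next}(p)=t_i$ for some $i\le M+1$, which proves the claim.

*Comparing the bounds.* Write $\gamma=\gamma(L)$ and $\gamma'=\gamma(L')$, and let $a_0'$ count the cells of dimension $0$ in $L'$. We have shown that
$$\mathrm{next}(p)\le F_{\gamma'}^{\,K^{a_0'+2}}(n).$$
If $d=0$, then $\gamma'=\gamma$ and $a_0'=a_0-1$, so the right side is $B_L(n)$.

If $d\ge1$, then $\gamma'<\gamma$. Put $z=F_\gamma(n)$. By (A), $z$ bounds $n$, the number $K^{a_0'+2}$, and all coefficients of $\gamma'$. By Lemma 1 the right side is at most
$$F_{\gamma'}^{z+1}(z)\le F_\gamma(z)=F_\gamma^2(n)\le B_L(n).\qquad∎$$

*Proof of Theorems 1 and 3, "only if".* Let $L$ consist of the $2^kQ$ cells whose fixed coordinates are all $\infty$. It covers every position and has $a_0=Q$. Put $\gamma=\gamma(L)$ and $c=\max(n_0,2^kQ,K^{Q+1})$.

Let $p$ be a position at the root, with $t\ge\|\rho\|$ in the case of Theorem 3. Then $|p|=t$, and Lemma 4 gives
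$$\mathrm{next}(p)\le F_\gamma^{\,K^{Q+1}}(t+c)\le F_{\gamma+1}(t+c).\qquad∎$$

## 6 Constructing Cyclic Proofs from Rates

We describe proofs as finite graphs, working upwards from the conclusion. Unfolding a graph until a node repeats gives a preproof with the same paths and marks.

By coding finite sequences, assertions can express reachability, run lengths, final configurations, halting times and $t$-truth for any fixed state or formula. A *quantity* is a function of finitely many parameters, with values in $\mathbb N\cup\{\infty\}$, that is definable by an assertion.

Without dynamic cuts, we can distinguish cases on an assertion and close any sequent with an unsatisfiable assertion in its antecedent. We can also *pass* from $I\Rightarrow\Delta$ to $I'\Rightarrow\Delta'$ whenever $I\to I'\theta$ is valid and every formula of $\Delta'\theta$ occurs in $\Delta$. To *step* a formula means to distinguish cases on its guards and apply a step rule.

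### 6.1 Running Programs

For $s=(\alpha,\sigma)$, let $\sigma_{\vec v}$ map the variables of $\sigma$ to distinct fresh parameters $\vec v$. Let $R_{\alpha'}(\vec v)$ assert that the run of $s$ visits $(\alpha',\sigma_{\vec v})$. Thus $R_\downarrow(\vec v)$ says that $s$ halts with values $\vec v$.

**Lemma 5.** The sequent $I\Rightarrow\sigma:[\alpha]\psi,\Delta$ is derivable from $I\wedge R_\downarrow(\vec v)\Rightarrow\sigma_{\vec v}:\psi,\Delta$. The derivation is pure, has no dynamic cuts, needs one mark, and carries $\Delta$ along unchanged.

*Proof.* For each residual $\alpha'$ take the node
$$I\wedge R_{\alpha'}(\vec v)\Rightarrow\sigma_{\vec v}:[\alpha']\psi,\Delta.$$
The conclusion passes to the node for $\alpha$. If $\alpha'\ne{\downarrow}$, step the box and pass to the node for the new residual. If $\alpha'={\downarrow}$, apply $([\downarrow])$. Every cycle steps the displayed box. ∎

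**Lemma 6.** Let $\tau=\pi:[\beta]\chi$ have state $r$, and let $s=(\alpha,\sigma)$. Suppose $I$ implies $\ell(s)\le C(\ell(r)+1)^k<\infty$. Then
$$I\Rightarrow\tau,\ \sigma:\neg[\alpha]\psi,\ \Delta\qquad\text{is derivable from}\qquad I\wedge R_\downarrow(\vec v),\ \sigma_{\vec v}:\psi\Rightarrow\Delta.$$
The derivation is pure, has no dynamic cuts, and needs $k$ marks.

*Proof.* For a nonincreasing tuple $\vec n\in\mathbb N^k$, let $N(\vec n)$ count the nonincreasing tuples that are lexicographically at most $\vec n$. Then
$$N(n,\dots,n)=\binom{n+k}{k}\ge\frac{(n+1)^k}{k!}.$$
Put $E=C\cdot k!$. For all residuals $\beta_1,\dots,\beta_k$ of $\beta$ and $\alpha'$ of $\alpha$, take the node
$$J\Rightarrow\pi_{\vec w_1}:[\beta_1]\chi,\ \dots,\ \pi_{\vec w_k}:[\beta_k]\chi,\ \ \sigma_{\vec v}:\neg[\alpha']\psi,\ \Delta,$$
with fresh $\vec w_i$ and the $k$ boxes marked. The assertion $J$ says that:

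- $I\wedge R_{\alpha'}(\vec v)$ holds;
- the run lengths $n_1,\dots,n_k$ of the boxes are finite and nonincreasing;
- the run length of the diamond is at most $E\cdot N(\vec n)$.

The conclusion passes to such a node, using $k$ copies of $\tau$.

At a node, step the diamond $E$ times, stopping if its program is $\downarrow$. Whenever $\downarrow$ is reached, the rules $(\sigma\neg)$, $(\neg R)$, $([\downarrow])$, assertion reasoning and (Sub) lead to the given premise.

Otherwise $N(\vec n)\ge2$. Distinguish cases on the largest $i$ with $n_i>0$. Step box $i$, and replace all later boxes by copies of the result. The new tuple
$$(n_1,\dots,n_{i-1},n_i-1,\dots,n_i-1)$$
is the predecessor of $\vec n$ among nonincreasing tuples. So $N$ has dropped by one, and we can pass to a node again.

On an infinite path, let $i$ be the least index stepped infinitely often. Eventually box $i$ is never replaced, so it carries the required trace. ∎

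**Lemma 7.** Let $\tau$ be a box with state $r$. Suppose $I$ implies $\ell(s)\le C(\ell(r)+1)^k$, where infinite values are allowed. Then $I\Rightarrow\tau,H(s)$ has a pure proof of width $k$ without dynamic cuts.

*Proof.* In the case $\ell(r)=\infty$, apply Lemma 5 to $\tau$. Its premise has an unsatisfiable antecedent. In the other case, apply Lemma 6 with $\psi=\neg\mathit{true}$, and close its premise by (Int) and (Ter). ∎

*Proof of Theorem 2, "if".* The rules $(\sigma\neg)$ and $(\neg L)$ reduce the refinement sequent to
$$I\Rightarrow\pi:[\beta]\neg G',\ \sigma:\neg[\alpha]\neg G.$$
Distinguish cases on whether $(\beta,\pi)$ halts in a configuration satisfying $G'$. If it does not, use Lemma 5. If it does, Proposition 1 supplies the hypothesis of Lemma 6 and shows that $(\alpha,\sigma)$ halts in $G$. In both cases, weakening, (Int) and (Ter) close the remaining premise. ∎

### 6.2 Nested Recursion with $k$ Traces

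For a quantity $e=e(\vec u)$, its *clock* is the state
$$\big(\mathit{while}\ x<e(\vec y)\ \mathit{do}\ x:=x+1\ \mathit{end},\ \{x\mapsto0,\ \vec y\mapsto\vec u\}\big).$$
It runs for $e+1$ steps and, if $e$ is finite, ends with $x=e$. Substitution instances of clocks are also called clocks. Write $D[e]$ and $H[e]$ for the divergence and halting formulas of a clock for $e$. For an expression $e$, write $D_e=D(\mathsf{cd}(e))$.

We use three derived operations, all read upwards.

- **Split.** Reduce a sequent to two copies of itself, one with $\sigma:[\alpha]\psi$ added on the right and one with $\sigma:\neg[\alpha]\psi$ added there. This is a cut on the diamond, followed by $(\sigma\neg)$ and $(\neg L)$.
- **Exchange.** Suppose the antecedent implies $\ell(s)\le C(\ell(r)+1)$. If $D(r)$ is on the right, we may add $D(s)$. If $H(s)$ is on the right, we may add $H(r)$. In each case we split, and Lemma 7 closes the other branch with width $1$.
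- **Name.** Reduce $I\Rightarrow D[e],\Delta$ to $I\wedge z=e\Rightarrow D[e],\Delta$, with $z$ fresh. To do so, duplicate $D[e]$ and apply Lemma 5 to one copy. This needs one mark in addition to those carried in $\Delta$.

The extra mark needed for naming dictates the order of the recursion in the next proof.

**Lemma 8.** Let $f\in\mathcal B_k$, with $f(\infty)=\infty$, and let $a,b$ be quantities. If $I$ implies $b\le f(a)$, then $I\Rightarrow D[a],H[b]$ has a pure proof of width $k$.

*Proof.* Take parameters $u_1,\dots,u_k,w$. For a fixed $m\in\mathbb N$, let $\gamma<\omega^k$ have coefficients $(m,u_1,\dots,u_{k-1})$. Consider the node
$$S_m:\qquad \vec u,w\ge0\ \Rightarrow\ D_{u_1},\dots,D_{u_k},\ D_w,\ H[F_\gamma^{u_k}(w)].$$
Mark its first $k$ formulas, which we call *counters*. We derive $S_m$ from itself and, when $m>0$, from $S_{m-1}$.

If $u_k=0$, Lemma 7 closes the sequent using $D_w$. Otherwise put $e=F_\gamma^{u_k-1}(w)$. Split on the clock for $e$ obtained from the displayed clock by $u_k\mapsto u_k-1$.

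*Branch with $H[e]$.* Step counter $k$ and pass to $S_m$ by $u_k\mapsto u_k-1$.

*Branch with $D[e]$.* Discard counter $k$, which frees one mark. Use that mark to name $e$ by $z$, carrying the other $k-1$ counters along. The goal is now the halting of a clock with value $F_\gamma(z)$.

If $\gamma=0$, Lemma 7 closes the branch. Otherwise $F_\gamma(z)=F_{\mathrm{pr}_z\gamma}^{z+1}(z)$. Add $D_z$ and $D_{z+1}$ by exchange, and distinguish two cases.

- Some $i<k$ has $u_i>0$. Take the largest such $i$ and step counter $i$. Let $\theta$ send $u_i$ to $u_i-1$, each of $u_{i+1},\dots,u_{k-1},w$ to $z$, and $u_k$ to $z+1$. By exchange, add the $\theta$-instance of the last formula of $S_m$. Then pass to $S_m$.
- There is no such $i$. Then $m>0$. Exchange and pass to $S_{m-1}$ in the same way, sending $u_1,\dots,u_{k-1},w$ to $z$ and $u_k$ to $z+1$.

We check the trace condition. A path that eventually stays inside a derivation from Lemma 5 or 7 has the trace provided there. Any other infinite path visits the nodes $S_m$ infinitely often, and $m$ is eventually constant. From then on, every return steps some counter and preserves all earlier counters. The least counter stepped infinitely often gives the trace. So every $S_m$ has a pure proof of width $k$.

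Finally, let $f(n)=F_{\gamma_0}(n+c)$. In $I\Rightarrow D[a],H[b]$, name $a$ by $z$. Instantiate $(m,u_1,\dots,u_{k-1})$ by the coefficients of $\gamma_0$, $u_k$ by $1$, and $w$ by $z+c$. Exchange adds every formula of this instance of $S_m$, so we can pass to it. ∎

### 6.3 Arbitrary Sequents

The next lemma proves, inside the calculus, that time-bounded truth is correct when there is a gap in the halting times.

**Lemma 9.** Let $a,b$ be quantities. Suppose $I$ implies that $a$ is finite and that $\phi$ has no halting time strictly between $a$ and $b$.

1. If $I$ implies that $\phi$ is $a$-true, then $I\Rightarrow\phi,D[a],H[b]$ has a pure proof of width $1$.
2. If $I$ implies that $\phi$ is $a$-false, then so does $I,\phi\Rightarrow D[a],H[b]$.

*Proof.* We prove both parts by induction on the number of connectives and modalities. Assertions need only weakening, (Int) and (Ter). For Boolean connectives, push the label inwards, apply the propositional rules, and distinguish cases on the $a$-truth of the components.

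Let $\phi=\sigma:[\alpha]\psi$, with state $s$. Distinguish two cases inside the proof.

If $\ell(s)>a$, then $\phi$ is $a$-true, so in part (2) this case is unsatisfiable. In part (1) we have $\ell(s)\ge b$, and Lemma 7 applies to $\phi$ and $H[b]$.

If $\ell(s)\le a$, then under $R_\downarrow(\vec v)$ the formula $\sigma_{\vec v}:\psi$ has the same $a$-truth value as $\phi$, and its halting times are among those of $\phi$. So the induction hypothesis applies to it. For (1), conclude by Lemma 5. For (2), split on $\phi$. One branch is an identity axiom. In the other, apply Lemma 6 with $k=1$ to $\sigma:\neg[\alpha]\psi$ and a copy of $D[a]$. ∎

*Proof of Theorem 1, "if".* Let $\nu$ have $m$ modalities and rate $f\in\mathcal B_k$. Define quantities
$$t_0=0,\qquad t_{i+1}=\mathrm{next}(\nu,t_i),$$
with $t_{i+1}=\infty$ when $t_i=\infty$. Then $t_{m+1}=\infty$ under every evaluation.

Split on the clocks for $t_0,\dots,t_{m+1}$. Each resulting branch contains $H[t_0]$, or $D[t_{m+1}]$, or a pair $D[t_i],H[t_{i+1}]$. The formula $H[t_0]$ is proved by executing its single step. Lemma 5 proves $D[t_{m+1}]$.

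For a pair, distinguish cases on $t_{i+1}\le f(t_i)$. If this holds, apply Lemma 8. If it fails, then $t_i$ is finite, and $\nu$ is $t_i$-true because $f$ is a rate. So some right-hand formula of $\nu$ is $t_i$-true, or some left-hand formula is $t_i$-false. Distinguish cases on which formula it is, and apply Lemma 9 with $a=t_i$ and $b=t_{i+1}$. ∎

*Proof of Theorem 3, "if".* Repeat the last proof with $t_0=\sum u^2$, summed over the parameters of $\nu$. An evaluation that vanishes on all other parameters has $\|\rho\|\le t_0\le t_i$, so a weak rate suffices.

It remains to prove $H[t_0]$. By exchange and (Sub), it is enough to prove $\cdot\Rightarrow H(\mathsf{cd}(u))$. If $u\le0$, one step finishes the run. If $u>0$, step to $H(\mathsf{cd}(u-1))$ and pass back to the root. That step progresses by the assumption on $\mathcal P$, so this proof has width $1$. ∎

## 7 Related Work

Zhang's later paper [2] rebuilds $DL_p$ and gives a sufficient condition on loop programs for completeness. That result concerns the system with its termination premise. Ours measure what remains when the premise is removed or bounded. Harel's calculus [3] and the cyclic Hoare logics of Brotherston et al. [4] are relatively complete. In them an integer can serve directly as a termination measure, whereas a pure $DL_p$ proof must obtain its measures from executions.

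The closest results concern the union of our levels. Das [5] showed that cyclic arithmetic on $\Sigma_n$ formulas corresponds to the $\Pi_{n+1}$ consequences of $I\Sigma_{n+1}$. For $n=1$ this yields the multiply recursive functions. Ben-Amram [7] obtained the same class for size-change terminating programs. Beklemishev et al. [6] grade cyclic arithmetic by quantifier complexity, and Kuperberg et al. [13] determine the effect of contraction in a cyclic type system.

Theorem 1 instead grades proofs by the number of simultaneous traces. It gives matching bounds at every level, for arbitrary sequents, with unrestricted cuts and true arithmetic. We know of no earlier characterization of this kind.

Several ingredients have known sources:

- The cell decomposition in Lemma 4 adapts the analysis of controlled bad sequences for Dickson's lemma [8].
- Rates are in the spirit of Kreisel's no-counterexample interpretation [11], and the repeated revision at a cut resembles Ackermann's substitution method.
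- Using contraction to read one input several times appears in [12].

Failure of cut elimination is known for other cyclic systems [14]. Theorems 1 and 2 measure that failure exactly for pure proofs of refinement sequents. Limits on provable speed-up have also been studied for unfold/fold transformations [15].

## 8 Some Discussions & Future Work

For While programs, the termination premise of $DL_p$ is dispensable exactly for the sequents with multiply recursive rates. No fixed number of traces reaches all of them.

Our constructions use the full arithmetic of Zhang's domain, both in assertions and in the guards of clocks. Restricting either keeps the bounds of Section 5, but they may cease to be attained.

The calculus has no rule that names the witness of an existential assertion. Adding one leaves Theorems 1 and 2 unchanged: a move can assign the fresh parameter, and the pure argument never uses $\|\rho\|$. Theorem 3 and the claims about provers in Corollary 1 do depend on its absence. With such a rule, one could name any finite running time and count it down.

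Determinism is used to bound the number of halting times of a cut formula. Nondeterministic modalities can act as quantifiers, and we leave the strength of the corresponding pure proofs open.

## References

1. Y. Zhang. Parameterized dynamic logic — towards a cyclic logical framework for general program specification and verification. arXiv:2404.18098.
2. Y. Zhang. On a parameterized theory of dynamic logic for operationally-based programs. arXiv:2602.09307.
3. D. Harel. *First-Order Dynamic Logic*. LNCS 68, 1979.
4. J. Brotherston, Q. L. Le, G. Desai, Y. Oda. Cyclic proofs in Hoare logic and its reverse. arXiv:2504.14283.
5. A. Das. On the logical complexity of cyclic arithmetic. *LMCS* 16(1), 2020.
6. L. Beklemishev, D. Shamkanov, I. Smirnov. Fragments of arithmetic and cyclic proofs. arXiv:2502.06639.
7. A. Ben-Amram. General size-change termination and lexicographic descent. In *The Essence of Computation*, LNCS 2566, 2002.
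8. D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS 2011.
9. M. Löb, S. Wainer. Hierarchies of number-theoretic functions I, II. *Arch. Math. Logik Grundlagenforsch.* 13, 1970.
10. J. Robbin. *Subrecursive Hierarchies*. PhD thesis, Princeton, 1965.
11. G. Kreisel. On the interpretation of non-finitist proofs I. *J. Symbolic Logic* 16, 1951.
12. D. Kuperberg, L. Pinault, D. Pous. Cyclic proofs and jumping automata. FSTTCS 2019.
13. D. Kuperberg, L. Pinault, D. Pous. Cyclic proofs, System T, and the power of contraction. POPL 2021.
14. Y. Oda, J. Brotherston, M. Tatsuta. The failure of cut-elimination in cyclic proof for first-order logic with inductive definitions. arXiv:2106.11798.
15. H. Zhu. How powerful are folding/unfolding transformations? *J. Functional Programming* 4(1), 1994.

## A Other Propositions and Proofs

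*Proof of Lemma 1.* The inequality $F_\gamma(n)>n$ follows by induction on $\gamma$.

Write $\delta\prec_n\gamma$ if $\delta<\gamma$ and, after the first place where their coefficient lists differ, all coefficients of $\delta$ are at most $n$. We show by induction on $\gamma$ that
$$\delta\prec_n\gamma\quad\text{implies}\quad F_\delta^{n+1}(n)\le F_\gamma(n).$$
Comparing coefficients shows that either $\delta=\mathrm{pr}_n\gamma$ or $\delta\prec_n\mathrm{pr}_n\gamma$. In the first case we have equality. In the second, $F_\delta^{n+1}(n)\le F_{\mathrm{pr}_n\gamma}(n)\le F_\gamma(n)$. This proves the comparison stated in the lemma.

For $\gamma>0$ we have $\mathrm{pr}_n\gamma\prec_{n+1}\gamma$. Another induction on $\gamma$ therefore gives monotonicity:
$$F_\gamma(n+1)\ge F_{\mathrm{pr}_n\gamma}^{n+2}(n+1)\ge F_{\mathrm{pr}_n\gamma}^{n+1}(n)=F_\gamma(n).$$

Finally, for $\delta$ as in the lemma and $n>c$,
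$$F_\gamma(n)\ge F_\delta^{n+1}(n)>F_\delta^{n}(n)\ge F_\delta(2n-1)\ge F_\delta(n+c).\qquad∎$$
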